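# Limits of Linear and Semidefinite Duality for Multitask Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diff-DAC architecture is derived from the linear program of the Markov decision process obtained by averaging the dynamics of $N$ tasks. This program does not solve the multitask problem, and we ask how well any replacement can do. We consider finite tasks, a common stationary policy, and programs whose constraints depend arbitrarily on the dynamics while the reward enters only the objective, linearly. Exactness is impossible: two arbitrarily similar tasks with 572 states and two actions can have no exact semidefinite program of any size. For approximation, we find the sharp leading constant. Let $q$ be the discounted probability of a task-dependent transition. The averaged program gives the optimal normalised return within $(1-1/N)q^2/(1-q/N)$. We prove that, in the worst case, neither linear programs of size $\exp(n^{o(1)})$ nor semidefinite programs of polynomial size improve on this by a fixed factor as $q\to0$ and the discount factor tends to one, where $n$ counts state-action pairs. For unrestricted tasks and long horizons, the best error of such programs tends to $(1-1/N)/2$. No complexity assumption is used.

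## 1. Introduction

A single Markov decision process (MDP) can be solved by a linear program (LP) whose primal variable is the value function and whose dual variable is the occupancy measure (Puterman 2005). This gives a convex description of a problem that is not convex in the policy. A similar description would be valuable when one policy has to serve several tasks with different dynamics.

Valcarcel Macua et al. (2021) propose one in their derivation of Diff-DAC. They average the Lagrangians of the tasks, which gives the Lagrangian of the MDP with the averaged transition kernel. Their Proposition 2 and Corollary 1 state that its saddle point solves the multitask problem. These statements fail in general, because the averaged MDP draws a new task at every step, whereas the multitask objective draws it once (see Section 3).

This paper determines how far the statement can be repaired, allowing more multipliers, auxiliary variables and semidefinite constraints. It cannot be made exact. However, for similar tasks and long horizons, the averaged LP already has the smallest worst-case error of any small program, *including the leading constant*.

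### Related work

The difference between the averaged MDP and a randomly drawn task is known in federated reinforcement learning. Jin et al. (2022) bound it to first order in the heterogeneity, and Zhu and Gong (2024) use it to motivate the mixture objective. Our heterogeneity model is that of Labbi et al. (2024).

Optimising one policy over several MDPs is NP-hard (Buchholz and Scheftelowitsch 2019; Steimle et al. 2021). NP-hardness does not exclude a large exact program, and it does not identify the best error of a small one. Müller and Montúfar (2021) and Dressler et al. (2022) describe the occupancy measures of memoryless policies under partial observability as semialgebraic sets. We show that their convex hull need not be semidefinite representable, even when the hidden variable is a single bit that never changes. The first non-representable convex semialgebraic sets are due to Scheiderer (2018). We use the example of Bodirsky et al. (2022).

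Our size bounds use the factorisation method (Yannakakis 1991; Gouveia et al. 2013) and the lifting theorems of Kothari et al. (2017) and Lee et al. (2015). The underlying constraint systems follow Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009). Recent work gives exponential bounds for formulations of other problems (arXiv:2612.35578) and additive-error bounds for separable quantum states (Gharibian et al. 2026). We claim no new lifting theorem. The new ingredients here are the task families and the sharp error thresholds that they yield.

### Contributions

All statements concern finite tasks, stationary policies and the formulations defined in Section 2.

1. We bound the error of the averaged LP to second order in the heterogeneity (Theorem 1).
2. We show that two tasks can encode the convex hull of any polynomial image of a cube. Hence exact semidefinite formulations need not exist, for any discount factor and any positive heterogeneity (Theorem 2).
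3. We prove that, among small formulations, the averaged LP has asymptotically optimal error for long horizons and small $q$ (Theorem 3).
4. For long horizons, we determine the best error within a factor of three at every heterogeneity level, and asymptotically exactly for unrestricted tasks (Theorem 4 and Corollary 1).

## 2. Problem Formulation

In this section, we define the objective, the measure of heterogeneity and the class of programs.

A *task family* $\mathcal M$ consists of finite sets $\mathbb S$ and $\mathbb A$, a discount factor $\gamma\in(0,1)$, an initial distribution $\mu$ and kernels $P_1,\dots,P_N$, with $N\ge2$. Its size is $|\mathcal M|=|\mathbb S||\mathbb A|$. In our constructions, action sets are made equal across states by duplicating actions.

The mean occupancy of a stationary, possibly randomised, policy $\pi$ is
$$
\rho^\pi(s)=\frac{1-\gamma}{N}\sum_{k=1}^N\sum_{t\ge0}\gamma^t\Pr\nolimits_{P_k,\pi}(s_t=s).
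$$
For a common reward $r\in[0,1]^{\mathbb S}$, let $J_r(\pi)=r^\top\rho^\pi$ and $J^\star(r)=\max_\pi J_r(\pi)$. This is the Diff-DAC objective multiplied by $1-\gamma$. Restricting to state rewards only strengthens the lower bounds.

The family is *$\delta$-heterogeneous*, for $\delta\in(0,1]$, if there are kernels $P_0,Q_1,\dots,Q_N$ such that
$$
P_k=(1-\delta)P_0+\delta Q_k .
$$
For two tasks, this says that corresponding transition distributions are within total variation $\delta$. Every family is $1$-heterogeneous. We call a transition *marked* when it uses $Q_k$, and write
$$
q=\frac{\gamma\delta}{1-\gamma+\gamma\delta},\qquad \kappa=1-\frac1N .
$$
Thus $q$ is the probability that a marked transition occurs before a geometric stopping time with continuation probability $\gamma$.

A *linear* or *semidefinite formulation* of size $m$ consists of a non-empty set $\mathcal D=\{d\in\mathcal K:Ad=b_0\}$ and an affine map $\Pi$ into $\mathbb R^{\mathbb S}$. Here $\mathcal K$ is $\mathbb R^m_+$ or the cone of $m\times m$ positive semidefinite matrices, respectively. The data $A,b_0,\Pi$ may depend on $\mathcal M$ in any way, but not on $r$. The *error* of the formulation is
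$$
\sup_{r\in[0,1]^{\mathbb S}}\Big|\sup_{d\in\mathcal D}r^\top\Pi(d)-J^\star(r)\Big| .
$$
The associated Lagrangian is $r^\top\Pi(d)+v^\top(b_0-Ad)$, with $d$ in the role of the actor and $v$ in that of the critic.

## 3. The Averaged Linear Program

In this section, we show that the averaged LP is inexact and bound its error.

Let $\overline P=\frac1N\sum_kP_k$. The averaged LP has size $|\mathcal M|$, the map $\Pi(d)(s)=\sum_ad(s,a)$, and the constraints
$$
\sum_a d(s',a)=(1-\gamma)\mu(s')+\gamma\sum_{s,a}\overline P(s'|s,a)d(s,a),\qquad d\ge0 .
$$

Call a state *waiting* if it has one action and $P_0$ keeps it in place. Suppose its reward is $r$ and a marked transition leads to expected normalised value $V'$. The Bellman equation then gives its normalised value:
$$
V=(1-q)r+qV'. \tag{1}
$$

**Example.** Start at a waiting state, from which $Q_k$ moves to a waiting state $W_k$. From $W_i$, let $Q_k$ move to an absorbing state of reward one if $k=i$, and to an absorbing state of reward zero otherwise. All other rewards are zero. By (1), the multitask value is $q^2$, whereas the averaged MDP has value $q^2/N$. This contradicts Proposition 2(i) of Valcarcel Macua et al. (2021).

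**Theorem 1.** *For every $\delta$-heterogeneous family:*

*i) the averaged LP has error at most $\kappa q^2/(1-q/N)$;*

*ii) some linear formulation of size $N|\mathcal M|$ has error at most $\kappa/2$.*

*Proof.* i) A normalised return is the expected reward at the geometric stopping time. At least $j$ marked transitions precede this time with probability $q^j$.

Draw independent uniform labels $k_1,k_2,\dots$. At the $j$-th marked transition, let the averaged MDP use $Q_{k_j}$ and let the multitask process use $Q_{k_1}$. Under any common policy, the two processes can be coupled until the first $j$ with $k_j\ne k_1$. Their returns therefore differ by at most
$$
\sum_{j\ge2}\kappa N^{2-j}q^j=\frac{\kappa q^2}{1-q/N}.
$$
The same bound holds for their maxima over policies.

ii) The product of the $N$ single-task LPs computes the mean $U\le1$ of the single-task optima. Since rewards are non-negative, $U/N\le J^\star\le U$. Scale the objective by $(1+1/N)/2$. ∎

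## 4. Exact Formulations

In this section, we show that exactness can fail as soon as there is a second task. Let $K=\operatorname{conv}\{\rho^\pi\}$. For one task, this set is a polytope.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\delta\in(0,1]$.*

*i) For every polynomial map $f$ on $\mathbb R^n$, there is a $\delta$-heterogeneous family with two tasks and two actions such that $\operatorname{conv}f([0,1]^n)$ is an affine image of a face of $K$.*

*ii) One such family, with 572 states, has no semidefinite formulation of error zero, of any size.*

*Proof.* See Appendix A.1. We arrange that each decision multiplies the flow by a factor $y$ in one task and by $1/y$ in the other. The equality case of the inequality of arithmetic and geometric means then forces occupancies to equal prescribed monomials. ∎

Repeating the second task gives the same result for every $N\ge2$.

## 5. Approximate Formulations

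In this section, we give lower bounds that match Theorem 1 asymptotically.

Fix $N,\gamma,\delta$. We call an error level $E\ge0$ *unattainable* if both of the following hold among $\delta$-heterogeneous $N$-task families with discount factor $\gamma$.

- For some $c>0$, there are arbitrarily large families for which every linear formulation of error at most $E$ has size at least $\exp(|\mathcal M|^c)$.
- For every $p$, there are arbitrarily large families for which every semidefinite formulation of error at most $E$ has size at least $|\mathcal M|^p$.

The exponent $c$ may depend on $N,\gamma,\delta$ and $E$.

**Theorem 3.** *If $q\le1/2$, every error level*
$$
E<\kappa q^2\,\gamma^2(1-\sqrt q)^3
$$
*is unattainable.*

*Proof.* See Appendices A.2 and A.3. The averaged LP can err in either direction, so the proof needs a gap of about $2\kappa q^2$. We build gates whose two actions lead to the example of Section 3 and to its reversal. Opening a gate helps trajectories whose state is correlated with the task, and slightly harms the others. A good policy would therefore steer the first kind through a few gates. Doing so without losing reward requires solving a constraint system that small programs cannot refute. ∎

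**Theorem 4.** *For every $N\ge2$ and $\zeta\in(0,1)$, there is $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1)$ and all $\delta\in(0,1]$, every error level $E<(1-\zeta)\kappa q^2/2$ is unattainable.*

*Proof.* See Appendices A.2 and A.4. ∎

Let $\underline E$ be the supremum of the unattainable levels. Let $\overline E$ be the smaller of the two bounds in Theorem 1. An LP of size at most $N|\mathcal M|$ achieves $\overline E$, so $\underline E\le\overline E$.

**Corollary 1.** *Fix $N\ge2$.*

*i) As $\gamma\to1$ and $q\to0$, both $\underline E$ and $\overline E$ equal $(1+o(1))\kappa q^2$.*

*ii) For $\delta=1$ and $\gamma\to1$, both tend to $\kappa/2$.*

*iii) For $\gamma$ close enough to one, $\overline E\le3\underline E$ for every $\delta$.*

*Proof.* Part i) follows from Theorem 3. Part ii) follows from Theorem 4, since $q=\gamma$ when $\delta=1$. For iii), splitting at $q=3/5$ gives
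$$
\frac{\overline E}{\kappa q^2/2}\le\min\Big\{\frac2{1-q/2},\frac1{q^2}\Big\}\le\frac{20}7 .
$$
Apply Theorem 4 with $\zeta=1/21$. ∎

## 6. Conclusions

The duality statement behind Diff-DAC has no exact linear or semidefinite repair in which the reward enters only a linear objective. As an approximation, however, its LP is asymptotically optimal among small formulations for long horizons and small $q$.

These are worst-case results about formulations. They do not bound arbitrary algorithms, and they do not address the consensus theorem or the experiments of Diff-DAC. The exact threshold at intermediate values of $q$ remains open.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

Let $g=\gamma\delta$ and $c=(1-g/2)^{-1/2}>1$.

**Lemma 1.** *Let $F_1,F_2$ be rooted forests on the same set $V$. There is a $\delta$-heterogeneous family with two tasks, two actions and $3|V|+2$ states with the following property. Each policy determines a point $y\in[1/c,c]^V$, and every such point arises. For each $s\in V$, two coordinates of $\rho^\pi$ are fixed positive multiples of*
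$$
\prod_{s'\preceq_1s}y_{s'}\qquad\text{and}\qquad\prod_{s'\preceq_2s}y_{s'}^{-1},
$$
*where $s'\preceq_ks$ means that $s'$ is $s$ or an ancestor of $s$ in $F_k$.*

*Proof.* The states are a start, an absorbing sink, the vertices, and *meters* $(s,k)\in V\times\{1,2\}$. The kernel $P_0$ sends every state to the sink. Outside the sink, task $k$ therefore behaves as $Q_k$ with discount factor $g$.

Under $Q_k$, the start moves to a uniform root of $F_k$, and meters move to the sink. To *pass* $s$ in task $k$ means to move uniformly to one of its children in $F_k$ or its meter $(s,k)$. At a vertex, the transitions are as follows.

- Under $Q_1$, action 1 passes. Action 0 passes with probability $1-g/2$ and otherwise moves to the sink.
- Under $Q_2$, both actions pass with probability $1/2$. Otherwise, action 0 stays in place and action 1 moves to the sink.

Put $y_s=c\,(1-g\pi(0|s)/2)$, which ranges over $[1/c,c]$. Per entry into $s$, the discounted probability of passing is $gy_s/c$ in task 1. In task 2 it is
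$$
\frac{g/2}{1-g\pi(0|s)/2}=\frac{gc}{2y_s}.
$$
The meter $(s,k)$ is reached only in task $k$, along the path from its root. Multiplying along this path proves the lemma. ∎

**Part i).** Let $p\ge1$ bound the degree of $f$. Index the monomials of degrees $1,\dots,p$ by non-decreasing words $w=(i_1,\dots,i_l)$. For each sign $\sigma\in\{+,-\}$, take vertices $x_i^\sigma$, $a_{w,j}^\sigma$, $b_{w,j}^\sigma$ and $u_w^\sigma$, where $i\le n$ and $j\le l$. We denote a vertex and its coordinate of $y$ by the same symbol.

In $F_1$, each $x_i^\sigma$ is a root whose children are the $b^\sigma_{w,j}$ with $i_j=i$. The other components are the paths
$$
a^\sigma_{w,1}\to\dots\to a^\sigma_{w,l}\to u^\sigma_w .
$$
The components of $F_2$ are
$$
a^\sigma_{w,j}\to b^\sigma_{w,j},\qquad u_w^+\to u_w^-,\qquad x_i^+\to x_i^- .
$$

By Lemma 1, for each $w$ the following $5l+3$ positive quantities are linear functions of $\rho^\pi$:
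$$
x^\sigma_{i_j}b^\sigma_{w,j},\qquad u_w^\sigma\prod_ja^\sigma_{w,j},\qquad\frac1{a^\sigma_{w,j}b^\sigma_{w,j}},\qquad\frac1{u_w^+u_w^-},\qquad\frac1{x^+_{i_j}x^-_{i_j}} . \tag{2}
$$
Their product is one. Hence their sum is at least $5l+3$, with equality exactly when all of them equal one. Summing over $w$ gives a linear inequality valid on $K$. The face that it exposes is the convex hull of those $\rho^\pi$ for which every quantity in (2) equals one.

For such a policy, $a^+_{w,j}=x^+_{i_j}$. The meter $(a^+_{w,l},1)$ therefore reads the monomial $\prod_jx^+_{i_j}$. This monomial equals $1/u_w^+\in[1/c,c]$. Taking $w=(i,\dots,i)$ of length $p$ gives
$$
x^+\in X=[c^{-1/p},c^{1/p}]^n .
$$
Conversely, every $x^+\in X$ occurs. Set $x_i^-=1/x_i^+$, $a^\sigma_{w,j}=x^\sigma_{i_j}$, $b^\sigma_{w,j}=1/x^\sigma_{i_j}$ and $u_w^\sigma=1/\prod_jx^\sigma_{i_j}$. All these values lie in $[1/c,c]$.

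The face thus projects linearly onto the convex hull of the monomial vectors of points of $X$. After an affine change of variables from $X$ to $[0,1]^n$, the map $f$ is an affine function of this vector.

**Part ii).** Take $f(x)=xx^\top$, with $n=5$ and $p=2$. There are $10+5\cdot6+15\cdot10=190$ vertices, and hence 572 states.

A *spectrahedral shadow* is an affine image of the feasible set of a semidefinite program. We use two published facts.

- Shadows are preserved by affine images, finite intersections, Minkowski sums, closures and dual cones (Netzer and Plaumann 2023, Ch. 3).
- The copositive cone $\{B=B^\top\in\mathbb R^{5\times5}:x^\top Bx\ge0\text{ for all }x\ge0\}$ is not a shadow (Bodirsky et al. 2022).

Suppose that a formulation has error zero. Then $\Pi(\mathcal D)$ and the compact set $K$ have the same support function on $\mathbb R_+^{\mathbb S}$. Consequently,
$$
\operatorname{cl}\big(\Pi(\mathcal D)-\mathbb R_+^{\mathbb S}\big)=K-\mathbb R_+^{\mathbb S}.
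$$
Intersecting with $\{\sum_s\rho(s)=1\}$ shows that $K$ is a shadow. So are the exposed face above and its image $\operatorname{conv}\{xx^\top:x\in[0,1]^5\}$. The dual cone of this image is the copositive cone, which is a contradiction. ∎

### A.2 A reduction used for Theorems 3 and 4

We first construct a constraint system, by the method of Grigoriev, Schoenebeck and Tulsiani. We include the proof because we need the list property i). A constraint $e$ acts on distinct variables $e_1,\dots,e_\ell$, and $\operatorname{val}(z)$ denotes the fraction of constraints satisfied by $z$.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and integers $\ell\ge3$, $\Lambda\ge1$. There are $t$ and $c_0>0$ such that, for all large $n$, some system of $O(n)$ constraints of arity $\ell$ on $n$ variables over $\mathbb F=\mathrm{GF}(2^t)$ has the following properties.*

*i) For any lists $L_u\subseteq\mathbb F$ of size at most $\Lambda$, at most an $\varepsilon$ fraction of the constraints are bad. A constraint is bad if it has a satisfying tuple with at least three coordinates in their lists. In particular, $\operatorname{val}\le\varepsilon$.*

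*ii) Some linear functional $\widetilde{\mathsf E}$ on the real functions on $\mathbb F^n\cong\{0,1\}^{nt}$ satisfies $\widetilde{\mathsf E}1=\widetilde{\mathsf E}\operatorname{val}=1$, and $\widetilde{\mathsf E}p^2\ge0$ for every polynomial $p$ of degree at most $c_0n$ in the bits.*

*Proof.* Choose $2^t\ge\max\{\ell,2\binom\ell3\Lambda^3/\varepsilon\}$ and an integer $C>2|\mathbb F|/\varepsilon^2$.

*Expansion.* Draw $Cn$ independent uniform $\ell$-subsets of $[n]$. For $1\le s\le n/\ell$, put $v=\lfloor(\ell-5/4)s\rfloor$. The probability that some $s$ of them cover at most $v$ variables is at most
$$
\binom{Cn}s\binom nv(v/n)^{\ell s}\le\big[\mathrm e^{\ell+1}C\ell^{5/4}(s/n)^{1/4}\big]^s .
$$
For a small constant $c>0$, these bounds sum to less than one over $s\le cn$. Fix subsets for which none of these events occurs. Any $s\le cn$ of them then cover at least $2(\ell-5/4)s-\ell s=(\ell-5/2)s$ variables exactly once. So at most $5s/2$ of their incidences involve repeated variables.

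*Property i).* Let $\mathcal C\subseteq\mathbb F^\ell$ consist of the evaluations of polynomials of degree at most one at $\ell$ distinct points. Constraint $e$ requires $(z_{e_j})_j+\beta_e\in\mathcal C$, where the $\beta_e$ are independent and uniform.

Three prescribed coordinates extend to a satisfying tuple with probability $1/|\mathbb F|$. For fixed lists, the constraints are therefore bad independently, each with probability at most $\varepsilon/2$. By Hoeffding's inequality and a union bound over lists, i) fails with probability at most
$$
2^{|\mathbb F|n}\exp(-\varepsilon^2Cn/2)<1 .
$$
Fix shifts for which it holds.

*Property ii).* For $a\in\mathbb F^n$, let $|a|$ count its non-zero coordinates and put $\chi_a(z)=(-1)^{\operatorname{Tr}(a\cdot z)}$. Consider collections $(a_e)_e$ of words of the dual code $\mathcal C^\perp$, with $a_e$ placed on the variables of $e$. Non-zero dual words have weight at least three. By expansion, a collection with $s\le cn$ non-zero members satisfies
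$$
\Big|\sum_ea_e\Big|\ge3s-5s/2=s/2. \tag{3}
$$

Call $a$ *derivable* if $|a|\le cn/8$ and $a$ is the sum of a collection with at most $cn/2$ non-zero members. By (3), this collection is unique and has at most $cn/4$ non-zero members. Put
$$
\widetilde{\mathsf E}\chi_a=\sigma(a)=(-1)^{\operatorname{Tr}\sum_ea_e\cdot\beta_e}
$$
for derivable $a$, and $\widetilde{\mathsf E}\chi_a=0$ otherwise. In particular, $\widetilde{\mathsf E}1=1$.

If $a,a'$ are derivable and $|a+a'|\le cn/8$, then $a+a'$ is derivable and $\sigma(a+a')=\sigma(a)\sigma(a')$. Hence "$a+a'$ is derivable" is an equivalence relation on vectors of weight at most $cn/16$. The matrix $(\widetilde{\mathsf E}\chi_a\chi_{a'})$ vanishes between classes. On the class of $a_0$ its entries are $\sigma(a+a_0)\sigma(a'+a_0)$. It is thus positive semidefinite, and we may take $c_0=c/16$.

Finally, the indicator of constraint $e$ is the average of $\sigma(a_e)\chi_{a_e}$ over $a_e\in\mathcal C^\perp$. For large $n$ these words are derivable, so $\widetilde{\mathsf E}\operatorname{val}=1$. ∎

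We use the following two lifting theorems for a function $f:\{0,1\}^\nu\to\mathbb R_+$. The non-negative rank of a matrix is the least $m$ for which its entries are inner products of row and column factors in $\mathbb R^m_+$. The semidefinite rank is defined in the same way with $m\times m$ positive semidefinite factors.

- **Kothari et al. (2017), Theorem 1.7.** Let $\deg_+f$ be the least $d$ such that $f$ is a sum of non-negative functions of at most $d$ coordinates each. There are absolute constants $c_1,C_1>0$ and functions $g_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. If $f$ has mean one and $b\ge C_1\log\nu$, then the matrix $\big(f(g_b(x_1,y_1),\dots,g_b(x_\nu,y_\nu))\big)_{x,y}$ has non-negative rank at least $2^{c_1b(\deg_+(f+1/\nu)-8\deg f)}$.
- **Lee et al. (2015), Theorem 1.8.** Suppose the least degree of a sum-of-squares representation of $f$ on the cube is $d+2$. There is $C_f>0$ such that, for $m\ge2\nu$, the matrix $(f(y_I))_{I,y}$ has semidefinite rank at least $C_f(m/\log m)^{d/4}$. Here $I$ ranges over the $\nu$-subsets of $[m]$ and $y\in\{0,1\}^m$.

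Put $\Sigma=(\{0,1\}^b)^t$. A *decoder* $\phi$ is a collection of maps $\phi_u:\Sigma\to\mathbb F$, $u\in[n]$. For $x\in\Sigma^n$, write $\phi(x)=(\phi_u(x_u))_u$.

**Lemma 3.** *Fix $N,\gamma,\delta$, the parameters of Lemma 2, $\Delta>0$ and $\tau\in(0,1)$. Suppose that, for all large $n$ and $b$, there is a $\delta$-heterogeneous $N$-task family with $2^b\le|\mathcal M|\le(n2^b)^{O(1)}$, together with policies $\pi_x$, rewards $r_\phi\in[0,1]^{\mathbb S}$ and a number $B$, such that*
$$
J_{r_\phi}(\pi_x)=B+\Delta\operatorname{val}(\phi(x)),\qquad J^\star(r_\phi)\le B+\Delta\tau \tag{4}
$$
*for all $x\in\Sigma^n$ and all decoders $\phi$. Then every error level $E<\Delta(1-\tau)/2$ is unattainable.*

*Proof.* Choose $E'>E$ and $\theta\in(\varepsilon,1)$ with $2E'\le\Delta(\theta-\tau)$. Put $f=\theta-\operatorname{val}>0$ and $M(x,\phi)=f(\phi(x))$.

*A small formulation factorises $M$.* Take a formulation of size $m$ and error at most $E$. For each $x$,
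$$
\max_{r\in[0,1]^{\mathbb S}}\inf_{d\in\mathcal D}r^\top(\rho^{\pi_x}-\Pi(d))\le E .
$$
The cube is compact, so the minimax theorem applies. It gives $d_x\in\mathcal D$ such that $w_x=\rho^{\pi_x}-\Pi(d_x)$ satisfies $\mathbf 1^\top w_x^+\le E'$. Here $w^\pm$ denote the positive and negative parts of $w$. By (4),
$$
\begin{aligned}
\Delta M(x,\phi)={}&\big[B+\Delta\theta-E'-r_\phi^\top\Pi(d_x)\big]+\big[E'-\mathbf 1^\top w_x^+\big]\\
&+(\mathbf 1-r_\phi)^\top w_x^++r_\phi^\top w_x^- .
\end{aligned}
$$
The first bracket is an affine function of $d_x$. It is non-negative on all of $\mathcal D$, because $r_\phi^\top\Pi(d)\le B+\Delta\tau+E$ there.

Restrict to the smallest face of $\mathcal K$ containing $\mathcal D$. This face is again an orthant or a semidefinite cone, and Slater's condition holds in it. By conic duality, the first bracket equals $\lambda_\phi+\langle Y_\phi,d_x\rangle$ for some $\lambda_\phi\ge0$ and $Y_\phi\in\mathcal K$. Hence $M$ has non-negative rank (for a linear formulation) or semidefinite rank (for a semidefinite one) at most $m+2|\mathbb S|+2$.

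*Linear formulations.* Let $\hat f$ be $f$ divided by its mean, which is below one. For large $n$,
$$
\widetilde{\mathsf E}\big(\hat f+1/(nt)\big)\le\theta-1+1/(nt)<0 .
$$
A non-negative function of $d$ bits is the square of a polynomial of degree at most $d$. Therefore $\deg_+(\hat f+1/(nt))>c_0n$, whereas $\deg f\le\ell t$.

Take $b=\lceil C_1\log(nt)\rceil$. Up to scaling, the matrix of Kothari et al. occurs in $M$, using the decoders $\phi_u(x_u)=(g_b(x_{u,j},y_{u,j}))_{j\le t}$. Thus $m+2|\mathbb S|+2\ge2^{\Omega(n)}$, while $|\mathcal M|\le n^{O(1)}$.

*Semidefinite formulations.* Since $\widetilde{\mathsf E}f<0$, the sum-of-squares degree of $f$ exceeds $2\lfloor c_0n\rfloor$. The matrix of Lee et al., with $y$ of length $2^b$, occurs in $M$: list the elements of $I$ as $x$, and take $\phi_u(x_u)=(y_{x_{u,j}})_{j\le t}$. For fixed large $n$ and all large $b$, this gives
$$
m+2|\mathbb S|+2\ge2^{c_0nb/8}.
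$$
The exponent in the bound on $|\mathcal M|$ does not depend on $n$. Given $p$, fix $n$ large enough and let $b\to\infty$ to obtain $m\ge|\mathcal M|^p$. ∎

Both constructions below use two common ingredients.

- For each constraint $e$ and each $\mathbf x\in\Sigma^\ell$, there is an absorbing state $[e,\mathbf x]$. Its reward $r_\phi[e,\mathbf x]$ is one if $(\phi_{e_j}(\mathbf x_j))_j$ satisfies $e$, and zero otherwise. Nothing else depends on $\phi$.
- For a power of two $Z\le|\Sigma|$, let $\mathcal H_Z$ be a pairwise independent family of $|\Sigma|^2$ maps $\Sigma\to\{0,\dots,Z-1\}$. Truncated affine maps of $\mathrm{GF}(|\Sigma|)$ form such a family.

Unspecified rewards are zero. Only waiting states have task-dependent transitions, so the families are $\delta$-heterogeneous. They have $(n2^b)^{O(1)}$ states and, for large $b$, $|\Sigma|^\ell$ actions, as Lemma 3 requires.

### A.3 Proof of Theorem 3

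Fix $\varepsilon\in(0,1/4)$ and a power of two $Z\ge1/\varepsilon$. Apply Lemma 2 with $\ell=\lceil2/\varepsilon\rceil$ and $\Lambda=\lceil Z/\varepsilon^2\rceil$. Define $G,r^\pm,\eta,\lambda$ by
$$
G=2\kappa q(1-\sqrt q),\qquad r^\pm=\frac12\pm\frac{G-q}{2(1-q)},
$$
$$
\frac\eta{1-\eta}=\gamma G,\qquad\frac\lambda{1-\lambda}=\gamma(1-\eta)\sqrt q\,(1-\sqrt q).
$$
Since $|G-q|\le q\le1-q$, we have $r^\pm\in[0,1]$. Since $\sqrt q(1-\sqrt q)\le1/4$, we have $G\le\sqrt q$. It follows that $\eta,\lambda\le\sqrt q$.

**The family.** Labels $i$ range over $[N]$.

1. The start is waiting. From it, $Q_k$ moves to the *proposal state* $(k,e)$, with $e$ uniform.
2. At $(i,e)$, the action is a tuple $\mathbf x\in\Sigma^\ell$. With probability $\eta$, the next state is $[e,\mathbf x]$. Otherwise it is the *gate* $(i,e_j,h,h(\mathbf x_j))$, with $j\in[\ell]$ and $h\in\mathcal H_Z$ uniform.
3. At a gate $(i,u,h,z)$, the action *open* leads to $W_i^+$ and the action *close* leads to $W_i^-$.
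4. The state $W_i^\pm$ is waiting and has reward $r^\pm$. From it, $Q_k$ moves to an absorbing state. The reward there is $\mathbf 1[k=i]$ when coming from $W_i^+$, and $\mathbf 1[k\ne i]$ when coming from $W_i^-$.

With probability $1-\lambda$, the process begins at the start. Otherwise it begins at the gate $(i,e_j,h,z)$, with $i,e,j,h,z$ independent and uniform.

**The return.** On a trajectory from the start, the label equals the task. By (1), the value of $W_i^+$ then exceeds that of $W_i^-$ by
$$
(1-q)(r^+-r^-)+q=G .
$$
On a trajectory that begins at a gate, the task is independent of that gate. The mean difference is then
$$
G-q+q(2/N-1)=-2\kappa q^{3/2}.
$$

Let $R$ be the expected value of $r_\phi[e,\mathbf x]$ at a uniform proposal state. Let $O_1$ be the probability of opening, given that a gate is reached from a proposal state. Let $O_0$ be the same probability for an initial gate. Then
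$$
J_{r_\phi}(\pi)=B_0+(1-\lambda)q\gamma\eta\,R+(1-\lambda)q\gamma^2(1-\eta)G\,O_1-2\lambda\gamma\kappa q^{3/2}O_0,
$$
where $B_0$ depends on neither $\pi$ nor $\phi$. The choices of $\eta$ and $\lambda$ make the three coefficients equal in magnitude. Thus
$$
J_{r_\phi}(\pi)=B_0+\Delta(R+O_1-O_0), \tag{5}
$$
where
$$
\Delta=(1-\lambda)(1-\eta)\gamma^2qG\ge2\kappa q^2\gamma^2(1-\sqrt q)^3 .
$$

For $x\in\Sigma^n$, let $\pi_x$ propose $(x_{e_j})_j$ and open exactly the gates with $z=h(x_u)$. This policy has $R=\operatorname{val}(\phi(x))$, $O_1=1$ and $O_0=1/Z$. The equality in (4) therefore holds with $B=B_0+\Delta(1-1/Z)$.

**Arbitrary policies.** Fix $\pi$, $\phi$ and a label $i$. Let $o_u(h,z)$ be the probability of opening the gate $(i,u,h,z)$. Put
$$
\bar o_u=\mathsf E_{h,z}\,o_u(h,z),\qquad g_u(y)=\mathsf E_h\,o_u(h,h(y)),\qquad L_u=\{y\in\Sigma:g_u(y)>\bar o_u+\varepsilon\}.
$$

We bound $|L_u|$ by the leftover hash argument (Impagliazzo et al. 1989). Suppose $L_u$ is non-empty, and let $\alpha_h(z)$ be the fraction of $L_u$ that $h$ maps to $z$. By pairwise independence, $\alpha_h(z)$ has mean $1/Z$ and variance at most $1/(Z|L_u|)$. Therefore
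$$
\varepsilon<\mathsf E_h\sum_z\big(\alpha_h(z)-1/Z\big)o_u(h,z)\le\sqrt{Z/|L_u|},
$$
which gives $|L_u|\le\Lambda$.

Apply Lemma 2(i) to the lists $\phi_u(L_u)$. For every $e$ and $\mathbf x$,
$$
r_\phi[e,\mathbf x]+\frac1\ell\sum_j\big(g_{e_j}(\mathbf x_j)-\bar o_{e_j}\big)\le1+\varepsilon+\frac2\ell+\mathbf 1[e\text{ is bad}].
$$
This is immediate if the reward is zero or $e$ is bad. Otherwise, at most two positions have $\mathbf x_j\in L_{e_j}$, and every other summand is at most $\varepsilon$.

Averaging over $i$, $e$ and the proposed tuple gives $R+O_1-O_0\le1+3\varepsilon$. By (5),
$$
J^\star(r_\phi)\le B+\Delta(3\varepsilon+1/Z)\le B+4\varepsilon\Delta .
$$
By Lemma 3, every $E<\Delta(1-4\varepsilon)/2$ is unattainable. Since $\Delta$ does not depend on $\varepsilon$, which is arbitrarily small, the theorem follows. ∎

### A.4 Proof of Theorem 4

Fix $\varepsilon\in(0,\kappa/3)$ and apply Lemma 2 with $\ell=3$ and $\Lambda=1$. Identify tasks and labels with $\mathbb Z_N$. Put $\eta=\sqrt{1-\gamma}$ and $\omega=(1-\eta)\gamma^2$.

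**The family.**

1. The process begins at a waiting state. From it, $Q_k$ moves to $(k,e)$, with $e$ uniform.
2. At $(i,e)$, the action is $\mathbf x\in\Sigma^3$. With probability $\eta$, the next state is the waiting state $(i,e,\mathbf x)$. Otherwise it is the *cell* $(e_j,h,\xi,i+\xi h(\mathbf x_j))$, with $j\in[3]$, $h\in\mathcal H_2$ and $\xi\in\mathbb Z_N$ uniform.
3. At a cell, the action is a label $i'$. The next state is $(i',e')$, with $e'$ uniform.
4. From $(i,e,\mathbf x)$, $Q_k$ moves to $[e,\mathbf x]$ if $k=i$, and to an absorbing state of reward zero otherwise.

**The return.** A policy induces a stochastic matrix $T$ on labels, which describes one passage through a cell and does not depend on the task. Let $R_i$ be the expected value of $r_\phi[e,\mathbf x]$ under label $i$. Put $H=(1-\omega)\sum_{m\ge0}\omega^mT^m$. By (1),
$$
J_{r_\phi}(\pi)=\frac\Delta N\sum_iH_{ii}R_i,\qquad\Delta=\frac{q^2\gamma\eta}{1-\omega}=\frac{q^2\gamma}{\gamma^2+(1+\gamma)\eta}. \tag{6}
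$$
As $\gamma\to1$, we have $\omega\to1$ and $\Delta/q^2\to1$, uniformly in $\delta$.

Let $\pi_x$ propose $(x_{e_j})_j$ and choose the label $z-\xi h(x_u)$ at the cell $(u,h,\xi,z)$. Then $T=I$, so the equality in (4) holds with $B=0$.

**Labels with high reward mix.** Fix $\pi$ and $\phi$, and let $\mathcal I=\{i:R_i>2\varepsilon\}$. We claim that
$$
\sum_k\min(T_{ik},T_{i'k})\ge\frac\varepsilon{6N}\qquad\text{for all distinct }i,i'\in\mathcal I. \tag{7}
$$

Let $\alpha_{i,u}$ be the law of $\mathbf x_j$ given $e_j=u$, when $e,j$ are uniform and $\mathbf x$ is proposed under label $i$. It may be chosen arbitrarily for variables in no constraint. Draw $X_u\sim\alpha_{i',u}$ independently of each other and of $(e,j,\mathbf x)$. Since $\operatorname{val}(\phi(X))\le\varepsilon$, a union bound over the three positions gives
$$
R_i\le\varepsilon+3\Pr(\mathbf x_j\ne X_{e_j}).
$$
The last probability is thus at least $\varepsilon/3$.

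For $y\ne y'$, the event $i+\xi h(y)=i'+\xi h(y')$ has probability $1/(2N)$. We have therefore coupled the cells reached under labels $i$ and $i'$ so that they agree with probability at least $\varepsilon/(6N)$. The policy acts on the cell alone, which proves (7).

**Mixing limits the return.** We claim that there is $\omega_0<1$, depending only on $N$ and $\varepsilon$, such that (7) and $\omega\ge\omega_0$ imply
$$
\sum_{i\in\mathcal I}H_{ii}\le1+\varepsilon. \tag{8}
$$

Otherwise, take counterexamples with $\omega\to1$. Pass to a subsequence along which $\mathcal I$ is fixed and the $N\times N$ stochastic matrices $T$ and $H$ converge. The limit $T$ satisfies (7). From
$$
H=(1-\omega)I+\omega TH=(1-\omega)I+\omega HT,
$$
the limits satisfy $H=TH=HT$.

The rows of $H$ are stationary for $T$, so $H_{ii}>0$ only for recurrent $i$. By (7), all recurrent labels in $\mathcal I$ lie in one closed class. The columns of $H$ are harmonic for $T$, and hence constant on that class. If $i_0$ is one of these labels, then
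$$
\sum_{i\in\mathcal I}H_{ii}\le\sum_iH_{i_0i}=1 .
$$
If there is no such label, the sum is zero. Either case contradicts the choice of counterexamples, which proves (8).

For $\gamma$ close enough to one, (6) and (8) give
$$
J^\star(r_\phi)\le\Delta\Big(2\varepsilon+\frac{1+\varepsilon}N\Big)\le\Delta\Big(\frac1N+3\varepsilon\Big).
$$
By Lemma 3, every $E<\Delta(\kappa-3\varepsilon)/2$ is unattainable. Take $\varepsilon=\zeta\kappa/6$. Then choose $\gamma_0$ so that $\omega\ge\omega_0$ and $\Delta\ge(1-\zeta/2)q^2$ for all $\gamma\ge\gamma_0$. Since $(1-\zeta/2)^2\ge1-\zeta$, the theorem follows. ∎
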